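# Worst-Case Errors of Linear and Neural Network Approximation for General Analytic Units

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the exponents of the worst-case errors of linear and of neural network approximation for units of the form $(P(a,x)+b)_+^k$. Here $P$ is any real-analytic function of the parameters $a$ and the inputs $x$ whose values have a bounded density. Both exponents are governed by one integer $\rho$, the dimension of the cone of normals to the decision boundaries through a generic input. It can be much smaller than both the number of inputs and the number of parameters. On the unit ball in variation with respect to such units, the linear error is $n^{-(2k+1)/(2\rho)+o(1)}$. The error of networks with $n$ units and polynomially bounded output weights is $n^{-1/2-(2k+1)/(2\rho)+o(1)}$. The main step is a theorem of Sard type: for every real-analytic phase $P$, the kernel $e^{i\lambda P(a,x)}$ has numerical rank $\lambda^{r+o(1)}$, where $r$ is the maximal rank of the mixed Hessian of $P$. This rank need not be constant.

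**Keywords**

Kolmogorov width, variation with respect to a set of functions, analytic computational units, oscillatory kernels, mixed Hessian, subanalytic sets

## 1 Introduction

A linear method approximates all functions of a class from one subspace, whereas a neural network chooses its subspace for each function. Jones [5] and Barron [1] showed that networks with $n$ units approximate the convex hull of their units within $O(n^{-1/2})$, and Barron gave classes on which linear methods are slower. Kůrková and Sanguineti [6] proposed to make this comparison for an arbitrary type of computational unit, on the unit ball of the variation norm that the unit generates. They carried it out for perceptrons. For half-spaces in dimension $d$, they bounded the linear error from below by a quantity of order $d^{-1}n^{-1/d}$.

For perceptrons the exponents are now known. Following Makovoz [12], Siegel and Xu [16] showed that for the activation $t_+^k$ the linear exponent is $(2k+1)/(2d)$ and the network exponent is larger by $1/2$. Wu and Long [22] studied the linear error spectrally on spheres. For general units there are upper bounds in terms of the dimension of the parameter space or of the input space [13, 16]. These leave open which property of a unit determines the two errors.

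We answer this question for units $(P(a,x)+b)_+^k$ with real-analytic $P$, under a bounded-density condition that holds, for example, whenever $\nabla_xP\ne0$. Let $\rho$ be the maximal rank of the vectors $\nabla_xP,\partial_{a_1}\nabla_xP,\dots,\partial_{a_p}\nabla_xP$. We prove that the linear and network exponents are

$$\frac{2k+1}{2\rho}\qquad\text{and}\qquad\frac12+\frac{2k+1}{2\rho}.$$

For instance, a unit that thresholds the largest eigenvalue of a shifted symmetric $m\times m$ matrix has about $m^2/2$ inputs and parameters, but $\rho=m$.

The upper bounds come from a theorem on separation of variables. If the mixed Hessian of an analytic phase has rank at most $r$, then $\lambda^{r+\varepsilon}$ products $f(a)g(x)$ approximate $e^{i\lambda P(a,x)}$ uniformly, within any negative power of $\lambda$. Where the rank is constant, this can be obtained by a decomposition into tubes, familiar from the theory of Fourier integral operators. Where the rank drops, the tubes may become singular and overlap heavily. The same obstacle lies behind the smooth factorization condition of Seeger, Sogge and Stein [15], whose failure for analytic phases was studied by Ruzhansky [14]. We overcome it by combining subanalytic geometry with induction on scales. To our knowledge, the theorem is new for phases of nonconstant rank.

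Section 2 fixes notation and states the facts quoted from subanalytic geometry. The separation theorem is proved in Section 3. Section 4 provides two general estimates of worst-case errors, and Section 5 derives the results on computational units. Section 6 discusses their limits.

## 2 Preliminaries

### 2.1 Worst-case errors and variation

Let $A\subset\mathbb R^p$ and $X\subset\mathbb R^d$ be closed cubes. Errors are measured in the norm $\|\cdot\|$ of $\mathcal L_2(X)$. The *deviation* of $Y$ from $S$ is

$$\delta(Y,S)=\sup_{f\in Y}\inf_{g\in S}\|f-g\|.$$

The *Kolmogorov width* $d_n(Y)$ is the infimum of $\delta(Y,V)$ over subspaces $V$ of dimension at most $n$.

For a bounded set $G$, let $span_nG$ be the set of sums $\sum_{i=1}^nw_ig_i$ with $g_i\in G$. These are the networks with $n$ units and *output weights* $w_i$. Put $\delta_{G,n}(Y)=\delta(Y,span_nG)$. Let $B_G$ be the closed convex balanced hull of $G$. Its Minkowski functional $\|\cdot\|_G$ is called *$G$-variation*. For every subspace $V$ we have $\delta(B_G,V)=\delta(G,V)$, and so $d_n(B_G)=d_n(G)$ [6].

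The positive constants $c,C$ may change from line to line. They may depend on all fixed data, but never on $n$, $\lambda$ or the scale parameters $t,\eta,\tau$.

### 2.2 Analytic computational units

Let $P$ be a real-valued analytic function in a neighbourhood of $A\times X$. Its *mixed Hessian* is the $p\times d$ matrix $H=(\partial_{a_i}\partial_{x_j}P)$. Define

$$r(P)=\max_{A\times X}\operatorname{rank}H,\qquad \rho(P)=\max_{A\times X}\operatorname{rank}\,(\nabla_xP,\partial_{a_1}\nabla_xP,\dots,\partial_{a_p}\nabla_xP).$$

Both maxima are attained on dense open sets. For generic $x$, the number $\rho(P)$ is the dimension of the cone generated by $\{\nabla_xP(a,x);\,a\in A\}$.

Let $\kappa_0$ be the Heaviside function and let $\kappa_k(t)=t^k\kappa_0(t)$ for integers $k\ge1$. After scaling $P$ so that $|P|<1$ on $A\times X$, put

$$G_k(P)=\{\kappa_k(P(a,\cdot)+b);\ a\in A,\ |b|\le1\}.$$

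We say that $P$ has *bounded density* if, for all $a\in A$ and all intervals $I$,

$$\operatorname{vol}\{x\in X;\ P(a,x)\in I\}\le C|I|.\tag{2.1}$$

By compactness and the implicit function theorem, this holds when $\nabla_xP$ does not vanish on $A\times X$.

### 2.3 Subanalytic sets

We call globally subanalytic sets and maps *definable*. They include restrictions of analytic functions to compact cubes, and they are closed under first-order definitions. We use the following published facts.

**(F1)** [18, 19] A definable set has the same dimension as its closure. If all fibres of a definable surjection $S\to S'$ have dimension at least $e$, then $\dim S'\le\dim S-e$. Points can be chosen definably from a definable family of nonempty sets, and a definable equivalence relation has a definable set of representatives. Outside a definable subset of smaller dimension, a definable set is an analytic submanifold, and a definable map on it is analytic of locally constant rank.

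**(F2)** [11, 20] Consider a uniformly bounded definable family of nonempty compact sets whose parameter set has dimension at most $e$. All Hausdorff limits of its members belong to one definable family whose parameter set has dimension at most $e$.

**(F3)** Let $Z$ be a definable analytic manifold and $\Omega$ a cube. Let $g(z,t)=\int_\Omega\varphi(m,z,t)\,dm$, where $\varphi$ is definable on $\Omega\times Z\times[1,\infty)$ and bounded in $m$. Then each point of $Z$ outside a definable set of smaller dimension has a neighbourhood in which, for large $t$,

$$g(z,t)=t^\nu\sum_{l=0}^{\nu}g_l(z,t^{-1/\nu})\log^lt.\tag{2.2}$$

Here $\nu$ is a positive integer, and the $g_l$ are analytic, also where their second argument is $0$.

Fact (F3) combines two theorems. By Comte, Lion and Rolin [2], $g$ is a polynomial in positive definable functions and their logarithms. By the preparation theorem [10], near a generic $z$ each of these functions is a rational power of $t$ times a nonvanishing analytic function of $(z,t^{-1/\nu})$. Note that $\nu$ in (2.2) can be replaced by any of its multiples.

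## 3 Separation of variables in oscillatory kernels

### 3.1 A measure of separability

Fix an integer $r\ge0$, numbers $\gamma>r$ and $q\in(0,1)$, and an integer $N$ with $Nq>p+d$. Write $z=(a,x)$, $Q=[-1,1]^{p+d}$ and $O=(-2,2)^{p+d}$. For a complex function $K$ on $\mathbb R^p\times\mathbb R^d$ put

$$[K]=\inf\Big\{\sum_j(\|f_j\|_\infty\|g_j\|_\infty)^q;\ K(a,x)=\sum_jf_j(a)g_j(x)\Big\},$$

where $f_j,g_j$ are bounded Borel functions. Clearly $[K+K']\le[K]+[K']$ and $[KK']\le[K][K']$. If $h\in C^N$ vanishes outside $O$, its Fourier series on $[-3,3]^{p+d}$ gives

$$[h]\le C\|h\|_{C^N}^q.\tag{3.1}$$

Let $\Delta_s\subset\mathbb C^{p+d}$ be the open polydisc of radius $s$ centred at $0$. Let $\mathcal P$ be the set of holomorphic functions on $\Delta_3$ that are real at real points, are bounded by $1$, and have mixed Hessian of rank at most $r$. By Montel's theorem, $\mathcal P$ is compact for uniform convergence on $\Delta_2$. Put

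$$E(\lambda)=\sup_{P\in\mathcal P}\,[1_Qe^{i\lambda P}],\qquad\lambda\ge0.$$

This function is finite by (3.1). It is nondecreasing, since $s\mathcal P\subset\mathcal P$ for $0\le s\le1$. Our aim is the bound $E(\lambda)\le C\lambda^\gamma$ for $\lambda\ge1$.

A *chart* is a holomorphic map $\sigma(a,x)=(\sigma_1(a),\sigma_2(x))$ from $\Delta_3$ to $\Delta_2$ that is real at real points and injective on $Q$. For $P\in\mathcal P$ define

$$P^\sigma(a,x)=P(\sigma(a,x))-P(\sigma(a,0))-P(\sigma(0,x))+P(\sigma(0,0)),\qquad|\sigma|_P=\sup_{\Delta_3}|P^\sigma|.$$

The number $|\sigma|_P$ is continuous in $P$. By the chain rule, $P^\sigma\in|\sigma|_P\,\mathcal P$. Moreover, $P\circ\sigma-P^\sigma$ is the sum of a function of $a$ and a function of $x$, both real at real points. So if $h$ vanishes outside the product set $\sigma(Q)$, then

$$[h]\le[1_Q\,(h\circ\sigma)],\qquad[h\,e^{i\lambda P}]\le[h]\,E(\lambda|\sigma|_P).\tag{3.2}$$

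### 3.2 Sets on which the phase separates

In this subsection and the next, $P\in\mathcal P$ is fixed. For $z=(a,x)$ and $\bar z=(\bar a,\bar x)$ in $cl\,O$, write $z\approx\bar z$ if

$$\nabla_aP(a,x)=\nabla_aP(a,\bar x),\qquad\nabla_xP(a,x)=\nabla_xP(\bar a,x),$$

and the same holds with $z$ and $\bar z$ exchanged. This relation is reflexive, symmetric, closed and definable. A *clique* is a set in which any two points are related.

The following proposition shows that a $2r$-parameter family of cliques covers all points, including those where the rank drops.

**Proposition 3.1** *There is a definable map $m$ on $O$ whose image has dimension at most $2r$ and whose fibres are cliques.*

**Proof.** Let $r_0\le r$ be the maximal rank of $H$, and let $U\subset O$ be the dense open set where it is attained. The form

$$\sum_{i,j}H_{ij}\,da_i\wedge dx_j=d\Big(\sum_j\partial_{x_j}P\,dx_j\Big)$$

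is closed and has kernel $\ker H^T\oplus\ker H$. By the Frobenius theorem, this kernel is tangent to an analytic foliation of $U$ with leaves of dimension $p+d-2r_0$.

The projections of a leaf to the $a$- and $x$-spaces have constant ranks $p-r_0$ and $d-r_0$. Comparing dimensions, we see that the leaf through $z=(a,x)$ is locally a product $L_z=A'\times X'$ of connected manifolds. At every point of $L_z$, the tangent spaces of $X'$ and $A'$ are $\ker H$ and $\ker H^T$. Thus on $L_z$ the gradient $\nabla_aP$ does not depend on the second variable, and $\nabla_xP$ does not depend on the first. So $L_z$ is a clique.

Conversely, by the constant rank theorem, $X'$ is locally the whole level set of $\nabla_aP(a,\cdot)$ through $x$, and similarly for $A'$. Hence the points near $z$ that are related to $z$ are exactly the points of $L_z$.

For $S\subset cl\,O$, let $S^\perp$ be the set of points of $cl\,O$ related to every point of $S$. By analyticity, $L_z^\perp$ does not change when $L_z$ is replaced by a nonempty relatively open part. It is therefore locally constant along leaves. It is also definable uniformly in $z$: it consists of the points related to all points of $\{z\}^\perp$ in some ball around $z$.

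Put $C_z=L_z^{\perp\perp}$. This compact set contains $z$. Since $L_z\subset L_z^\perp$, we have $C_z\subset L_z^\perp$, so $C_z$ is a clique. The classes of the definable equivalence relation $C_z=C_{\bar z}$ on $U$ have dimension at least $p+d-2r_0$. By (F1), the sets $C_z$ can be parametrized by a definable set of dimension at most $2r_0$.

Since $U$ is dense, every point of $O$ lies in a Hausdorff limit of sets $C_z$, and such limits are cliques. Take the family given by (F2) and keep those members that are cliques. For each $z\in O$, choose definably the parameter $m(z)$ of a member containing $z$. ∎

### 3.3 Negligible functions

Call a function $h$ *negligible* if for every $\delta>0$ there are a finite decomposition $h=h_0+\sum_{j\ge1}h_j$ and charts $\sigma_j$ such that $h_j$ vanishes outside $\sigma_j(Q)$ for $j\ge1$, and

$$|\sigma_j|_P\le\delta,\qquad[h_0]+\sum_{j\ge1}[h_j]\,|\sigma_j|_P^\gamma\le\delta.$$

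Negligibility is preserved by finite sums, by multiplication by functions $K$ with $[K]<\infty$, and by limits with respect to $[\cdot]$.

Call a point of $O$ *good* if all $C^\infty$ functions with compact support in some neighbourhood of it are negligible. Let $\mathcal B$ be the set of the remaining points. It is closed in $O$.

**Lemma 3.2** *Let $h\in C^{N+1}$ have compact support in $O$, and let all its derivatives of order at most $N$ vanish on $\mathcal B$. Then $h$ is negligible.*

**Proof.** If the support of $h$ misses $\mathcal B$, use a smooth partition of unity. In general, take a smooth $\zeta_\tau$ that equals $1$ near $\mathcal B\cap\operatorname{supp}h$, vanishes at distance greater than $\tau$ from this set, and satisfies $|\partial^\alpha\zeta_\tau|\le C\tau^{-|\alpha|}$ for $|\alpha|\le N$. Then $h(1-\zeta_\tau)$ is negligible. By Taylor's formula $\|h\zeta_\tau\|_{C^N}\le C\tau$, so $[h\zeta_\tau]\to0$ as $\tau\to0$ by (3.1). ∎

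The next proposition is the central step. Thin tubes around cliques may overlap, and we do not try to make them disjoint. Instead we combine averages over tubes of several widths so that the growing terms in their derivatives cancel.

**Proposition 3.3** *Every $C^\infty$ function with compact support in $O$ is negligible.*

**Proof.** By Lemma 3.2 it suffices to show that $\mathcal B$ is empty. Suppose it is not.

*Step 1: reduction to a generic point.* Choose an open set $W\subset O$ and a definable set $Z\subset O$ with $\emptyset\ne\mathcal B\cap W\subset Z$, such that $\dim Z$ is as small as possible. Then no closed definable set of smaller dimension contains $\mathcal B\cap W$. We may therefore avoid any such set, by replacing $W$ with a small neighbourhood of a suitable point of $\mathcal B\cap W$. We call this *shrinking*. It preserves the minimality of $\dim Z$.

By (F1), after shrinking, $Z$ is an analytic submanifold near a point $z_0=(a_0,x_0)\in\mathcal B\cap W$, and the maps $m$, $(m,a)$ and $(m,x)$ are analytic of constant rank on it. Here $m$ is the map of Proposition 3.1, and its rank $\ell$ is at most $2r$. Locally, $\ell$ of the coordinates of $m$ determine the others. Keeping only these, we may assume that $m$ is a submersion to $\mathbb R^\ell$ whose fibres are cliques. Put $m_0=m(z_0)$.

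*Step 2: charts.* By the constant rank theorem, the local image of $Z$ under $(m,a)$ is a manifold that submerses onto the $m$-space. It is thus a graph $a''=u(m,a')$, for a suitable splitting $a=(a',a'')$ of the coordinates. Likewise the local image under $(m,x)$ is a graph $x''=v(m,x')$. Some of these groups of coordinates may be empty. Fix a small $s>0$ such that these descriptions hold, and $u,v$ extend holomorphically, when each argument is within $4s$ of its value at $z_0$.

For fixed $m$, the points $(a',u(m,a'))$ are first components, and the points $(x',v(m,x'))$ are second components, of points of one clique. Hence at

$$\big((a',u(m,a')),\,(x',v(m,x'))\big)\tag{3.3}$$

the gradient $\nabla_aP$ does not depend on $x'$, and $\nabla_xP$ does not depend on $a'$. In particular, the value of $P$ at (3.3) is the sum of a function of $a'$ and a function of $x'$. These identities extend to complex $a',x'$.

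Let $\Omega$ be the cube $|m-m_0|_\infty\le s$, and let $C_1$ be a large constant. For $m\in\Omega$ and small $\eta>0$ define $\sigma_{m,\eta}=(\sigma_1,\sigma_2)$ by

$$\sigma_1(\tilde a)=\big(a_0'+s\tilde a',\ u(m,a_0'+s\tilde a')+C_1\eta\,\tilde a''\big),$$

and by the analogous formula for $\sigma_2$, with $v$ in place of $u$. For small $s$ and $\eta$ this is a chart. Expand $P\circ\sigma_{m,\eta}$ in $(\tilde a'',\tilde x'')$. By the identities above, the terms of order zero and one are sums of a function of $\tilde a$ and a function of $\tilde x$. Consequently

$$|\sigma_{m,\eta}|_P\le C\eta^2\qquad(m\in\Omega).\tag{3.4}$$

*Step 3: averages over tubes.* Take $W$ to be a ball around $z_0$ so small that $a',x'$ on $W$, and $m$ on $Z\cap W$, are within $s/2$ of their values at $z_0$. Later shrinkings will not change $\Omega$ or the charts. Put

$$F(m,z)=|a''-u(m,a')|^2+|x''-v(m,x')|^2,\qquad I_t(z)=\int_\Omega\psi(tF(m,z))\,dm,$$

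where $\psi(y)=(1-y)_+^{2N+2}$. If $\ell=0$, integration means evaluation. For $z\in Z\cap W$ we have $F(m,z)\le C|m-m(z)|^2$, and so

$$c\,t^{-\ell/2}\le I_t(z)\le C\qquad(t\ge1).\tag{3.5}$$

The derivatives $\partial_z^\alpha I_t$ with $|\alpha|\le2N+1$, taken in all $p+d$ variables, are integrals of definable functions. After shrinking, their restrictions to $Z\cap W$ have the form (2.2) with a common $\nu$, and $Z\cap W$ is connected.

Let $g(z)t^{-\beta}\log^{l_0}t$ be the leading term in the expansion of $I_t$ whose coefficient is not identically zero. Then $\nu\beta$ is an integer. Shrink again so that $g$ is bounded away from zero. By (3.5), $g>0$ and $0\le\beta\le\ell/2$.

Uniformly on $Z\cap W$, each $t^\beta\partial^\alpha I_t$ is $O(\log^\nu t)$ plus a combination of the functions $t^{j/\nu}\log^lt$ with $1\le j\le j_0=\nu(\nu+\beta)$ and $0\le l\le\nu$. Let $T$ be the operator that replaces $t$ by $2t$. All these functions are annihilated by

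$$\Pi=\prod_{j=1}^{j_0}\Big(\frac{T-2^{j/\nu}}{1-2^{j/\nu}}\Big)^{\nu+1}=\sum_ic_iT^i,\qquad\text{where }\sum_ic_i=1.$$

Define

$$\chi_t(z)=\Pi\,(t^\beta I_t(z))=t^\beta\int_\Omega\Psi(tF(m,z))\,dm,\qquad\Psi(y)=\sum_ic_i2^{i\beta}\psi(2^iy).$$

The function $\Psi$ does not depend on $t$ and vanishes for $y\ge1$. Uniformly on $Z\cap W$ we have $\chi_t=g(z)(\log^{l_0}t)(1+o(1))$. So for large $t$,

$$\chi_t\ge c,\qquad|\partial^\alpha\chi_t|\le C\log^\nu t\quad(|\alpha|\le2N+1)\qquad\text{on }Z\cap W.\tag{3.6}$$

*Step 4: conclusion.* Shrink once more, so that $W$ is a box in analytic coordinates $(y,w)$ in which $Z=\{w=0\}$. Let $h$ be a $C^\infty$ function with compact support in $W$. Put

$$h_t(y,w)=h(y,w)\sum_{|\alpha|\le N}\frac{w^\alpha}{\alpha!}\,\partial_w^\alpha(1/\chi_t)(y,0).$$

By (3.6), $\|h_t\|_{C^{N+1}}\le C\log^Ct$. The function $h-h_t\chi_t$ is of class $C^{N+1}$ and is supported in $W$. Its derivatives of order at most $N$ vanish on $Z\cap W\supset\mathcal B\cap W$. By Lemma 3.2 it is negligible, for every large $t$.

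It remains to decompose $h_t\chi_t$. Put $\eta=t^{-1/2}$ and cut $\Omega$ into at most $C\eta^{-\ell}$ cubes $\Omega_j$ of side at most $\eta$, with centres $m_j$. Write $\sigma^{(j)}=\sigma_{m_j,\eta}$ and

$$h_t\chi_t=\sum_jh_{t,j},\qquad h_{t,j}=h_t\,t^\beta\int_{\Omega_j}\Psi(tF(m,\cdot))\,dm.$$

On the support of $h_{t,j}$ we have $F(m_j,z)\le C\eta^2$, with $C$ independent of $C_1$. So for large $C_1$ this support lies in $\sigma^{(j)}(\tfrac12Q)$.

For $m\in\Omega_j$, the function $(u(m_j,\cdot)-u(m,\cdot))/\eta$ is bounded in $C^N$, and the same holds for $v$. Hence $tF(m,\sigma^{(j)}(\cdot))$ is bounded in $C^N(Q)$. Also $t^\beta\operatorname{vol}\Omega_j\le t^{\beta-\ell/2}\le1$. By (3.1) and (3.2) we get $[h_{t,j}]\le C\log^Ct$. Together with (3.4), this gives

$$\sum_j[h_{t,j}]\,|\sigma^{(j)}|_P^\gamma\le C\,\eta^{2\gamma-\ell}\log^Ct.$$

Since $\ell\le2r<2\gamma$, the right side tends to zero as $t\to\infty$. Given $\delta$, first choose $t$ large and then decompose the negligible function $h-h_t\chi_t$. This shows that $h$ is negligible. So every point of $W$ is good, contrary to $\mathcal B\cap W\ne\emptyset$. ∎

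### 3.4 The separation theorem

Proposition 3.3 is qualitative. Compactness of $\mathcal P$ turns it into a rate.

**Theorem 3.4** *Let $P$ be real-analytic near $A\times X$, let $r=r(P)$, and let $\varepsilon,M>0$. For every $\lambda\ge1$ there is an expansion $e^{i\lambda P(a,x)}=\sum_{j\ge1}f_j(a)g_j(x)$ on $A\times X$, with bounded Borel $f_j,g_j$, such that*

$$\sum_{j>\lambda^{r+\varepsilon}}\|f_j\|_\infty\|g_j\|_\infty\le C\lambda^{-M}.$$

**Proof.** We first show that $E(\lambda)\le C\lambda^\gamma$ for $\lambda\ge1$. Let $P_0\in\mathcal P$. Apply Proposition 3.3 for $P_0$, with $\delta=1/4$, to a function equal to $1$ on $Q$. For the resulting $h_j$ and $\sigma_j$, choose $\varepsilon_j\in(|\sigma_j|_{P_0},1/2]$ with $\sum_{j\ge1}[h_j]\varepsilon_j^\gamma\le1/2$. All $P_1\in\mathcal P$ in a neighbourhood of $P_0$ satisfy $|\sigma_j|_{P_1}\le\varepsilon_j$. By (3.2), they satisfy

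$$[1_Qe^{i\lambda P_1}]\le\tfrac14E(\lambda)+\sum_{j\ge1}[h_j]\,E(\varepsilon_j\lambda)\qquad\text{for all }\lambda\ge0.$$

Finitely many such neighbourhoods cover $\mathcal P$. Let $\varepsilon_*\in(0,1/2]$ be a lower bound for all the $\varepsilon_j$ that occur, and put

$$S(\Lambda)=\sup\{E(\lambda)\lambda^{-\gamma};\ \varepsilon_*\le\lambda\le\Lambda\}<\infty.$$

For $1\le\lambda\le\Lambda$ we obtain $E(\lambda)\le\frac34S(\Lambda)\lambda^\gamma$. Thus $S(\Lambda)\le\max\{S(1),\frac34S(\Lambda)\}$, and so $S(\Lambda)\le S(1)$ for all $\Lambda\ge1$.

Now cut $A$ and $X$ into finitely many small cubes. On each product of two of them, $P$ becomes a multiple of an element of $\mathcal P$ after an affine change of variables. Hence $[1_{A\times X}e^{i\lambda P}]\le C\lambda^\gamma$.

Order the terms of a corresponding expansion by decreasing size. The $j$-th term has size at most $(C\lambda^\gamma/j)^{1/q}$, so the terms after the $n$-th sum to at most $Cn(\lambda^\gamma/n)^{1/q}$. Take $\gamma=r+\varepsilon/2$, $n=\lfloor\lambda^{r+\varepsilon}\rfloor$, and $q$ so small that $\varepsilon/(2q)\ge M+r+\varepsilon$. ∎

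## 4 General estimates of worst-case errors

### 4.1 Upper bounds on the deviation in terms of the width

The following proposition is a form of known estimates for the orthogonal greedy algorithm; see Siegel and Xu [17] and Wenzel, Santin and Haasdonk [21]. We include a proof that also bounds the output weights.

**Proposition 4.1** *Let $G$ be bounded, let $\alpha>0$, and let $d_j(G)\le Cj^{-\alpha}$ for all $j\ge1$. Then every $f\in B_G$ is within $C'n^{-1/2-\alpha}$ of a network with $n$ units and $\sum|w_i|\le C'$.*

**Proof.** We may assume that $f=\sum_ic_ig_i$ is a finite sum with $\sum|c_i|\le1$. In $\mathcal L_2(X)\oplus\ell_2$ put $h_i=(g_i,n^{-\alpha}e_i)$, with $e_i$ orthonormal, and $F=\sum c_ih_i$.

We select $n$ of the $h_i$ in turn. Let $R_j$ be the component of $F$ orthogonal to the first $j$ selected vectors, and stop if $R_j=0$. Since $\|R_j\|^2=\langle R_j,F\rangle$, some $h_i$ satisfies $|\langle R_j,h_i\rangle|\ge\|R_j\|^2$. Select it, and let $s_j$ be its distance from the span of its predecessors. Then $\|R_{j+1}\|^2\le\|R_j\|^2(1-\|R_j\|^2/s_j^2)$. If the process does not stop, it follows that

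$$\|R_n\|^{-2}\ge\sum_{j<n}s_j^{-2}\ge n\Big(\prod_{j<n}s_j^2\Big)^{-1/n}.$$

The product is the determinant of the Gram matrix of the selected vectors. Its eigenvalues $\mu_1\ge\dots\ge\mu_n$ satisfy $\sum_{i>j}\mu_i\le n(d_j(G)^2+n^{-2\alpha})$. Hence $\mu_j\le Cnj^{-1-2\alpha}$, and their geometric mean is at most $Cn^{-2\alpha}$.

In either case the final residual has norm at most $Cn^{-1/2-\alpha}$. Its first component is the error of a network $\sum w_ig_i$ with at most $n$ units. Its second component gives $\|c-w\|_2\le Cn^{-1/2}$, so $\sum|w_i|\le1+C$. ∎

### 4.2 Lower bounds from almost orthogonal sets

The orthogonal plane waves used in [1, 6] can be replaced by almost orthogonal curved waves. The estimate is the standard one of nonstationary phase, as in Hörmander [4].

**Lemma 4.2** *Let $\Phi(\theta,x)$, $\theta\in\mathbb R^e$, be real and smooth, with mixed Hessian of rank $e\ge1$ at $(\theta_0,x_0)$, where $x_0$ is interior to $X$. There are a small cube $\Theta$ centred at $\theta_0$ and a positive integer $R$ such that the functions $e_\theta=e^{i\lambda\Phi(\theta,\cdot)}$, $\theta\in\Theta\cap(R/\lambda)\mathbb Z^e$, satisfy*

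$$\Big\|\sum_\theta c_\theta e_\theta\Big\|^2\ge c\sum_\theta|c_\theta|^2.$$

*If there are $K$ of them, then $\sum_\theta\operatorname{dist}(e_\theta,V)^2\ge c(K-n)$ for every complex subspace $V$ of dimension at most $n$.*

**Proof.** For $\theta,\theta'$ near $\theta_0$ and $x$ near $x_0$, the $x$-gradient of $\Phi(\theta,x)-\Phi(\theta',x)$ has length at least $c|\theta-\theta'|$, and all its $x$-derivatives are $O(|\theta-\theta'|)$. Let $0\le\omega\le1$ be a nonzero smooth function supported near $x_0$. Integration by parts gives

$$\Big|\int e_\theta\bar e_{\theta'}\,\omega\,dx\Big|\le C(\lambda|\theta-\theta'|)^{-e-1}.$$

In the weighted Gram matrix, the absolute values of the off-diagonal entries of each row therefore sum to at most $CR^{-e-1}$. For large $R$ this is less than $\frac12\int\omega$, which proves the first claim.

For the second, let $\mathcal S$ map $(c_\theta)$ to the component of $\sum c_\theta e_\theta$ orthogonal to $V$. The sum in question is the squared Hilbert–Schmidt norm of $\mathcal S$. By the first claim, $\mathcal S$ is bounded below on the space of coefficient vectors whose sum is orthogonal to $V$. This space has dimension at least $K-n$. ∎

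## 5 Worst-case errors for analytic units

### 5.1 Units with a periodic activation function

It was shown in [6] that the width of the set of cosine perceptrons with unrestricted frequencies does not tend to zero. For a general unit of frequency $\lambda$, we can locate the dimension at which linear approximation starts to work.

**Theorem 5.1** *Let $P$ be real-analytic near $A\times X$, let $r=r(P)\ge1$, and let $\varepsilon,M>0$. For $\lambda\ge1$ put $G^\lambda=\{\cos(\lambda P(a,\cdot)+b);\ a\in A,\ b\in\mathbb R\}$. Then*

$$d_n(G^\lambda)\ge c\quad\text{for }1\le n\le c\lambda^r,\qquad d_n(G^\lambda)\le C\lambda^{-M}\quad\text{for }n\ge2\lambda^{r+\varepsilon}.$$

**Proof.** For the upper bound, use the span of the real and imaginary parts of the functions $g_j$, $j\le\lambda^{r+\varepsilon}$, of Theorem 3.4.

For the lower bound, choose an interior point where $H$ has rank $r$. Apply Lemma 4.2 to $r$ parameters corresponding to independent rows of $H$, with the other parameters fixed. For large $\lambda$ we have $K\ge c\lambda^r$. For a real subspace $V$, each $e_\theta$ is within $\sqrt2\,\delta(G^\lambda,V)$ of the complexification of $V$. So $\delta(G^\lambda,V)\ge c$ whenever $\dim V\le K/2$. Bounded values of $\lambda$ are excluded by decreasing $c$. ∎

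In contrast, networks approximate $B_{G^\lambda}$ within $Cn^{-1/2}$ for every $\lambda$ [1, 5].

### 5.2 Units with Heaviside, ramp and sigmoidal activation functions

Let $G=G_k(P)$. Let $F$ be a $k$-fold primitive of a function of bounded variation on $[-1,1]$. By Taylor's formula, $F(t)$ is a polynomial of degree at most $k$ plus $\frac1{k!}\int\kappa_k(t-b)\,dF^{(k)}(b)$. Polynomials of degree at most $k$ in $P(a,\cdot)$ are combinations of $k+1$ units with fixed distinct biases in $(\max|P|,1]$. Hence, under (2.1),

$$\|F(P(a,\cdot))\|_G\le C\Big(\max_{j\le k}\|F^{(j)}\|_\infty+\operatorname{Var}F^{(k)}\Big).\tag{5.1}$$

We can now prove the main result.

**Theorem 5.2** *Let $P$ be real-analytic near $A\times X$ and have bounded density. Let $k\ge0$ be an integer, $G=G_k(P)$, and*

$$\alpha=\frac{2k+1}{2\rho(P)}.$$

*Then for every $\varepsilon>0$ and all $n\ge2$ the following hold.*

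*(i)* $\;c\,n^{-\alpha}\le d_n(G)=d_n(B_G)\le C\,n^{-\alpha+\varepsilon}$.

*(ii)* $\;\delta_{G,n}(B_G)\le C\,n^{-1/2-\alpha+\varepsilon}$, *and this accuracy is achieved with $\sum|w_i|\le C$.*

*(iii) For every fixed $M>0$, the deviation of $B_G$ from the networks with $n$ units and $\sum|w_i|\le n^M$ is at least $c\,(n\log^2n)^{-1/2-\alpha}$. If $k=0$ or $P$ is a polynomial, the same bound holds for $\delta_{G,n}(B_G)$, with no restriction on the output weights.*

**Proof.** Write $\rho=\rho(P)$; by (2.1), $\rho\ge1$. Let $\tilde\kappa$ be a $2\pi$-periodic function that equals $\kappa_k$ on $[-2,2]$ and is smooth outside $2\pi\mathbb Z$. Its Fourier coefficients satisfy $|\hat\kappa_j|\asymp|j|^{-k-1}$ for large $|j|$.

*Upper bounds.* By (2.1) and Parseval's identity,

$$\Big\|\kappa_k(P(a,\cdot)+b)-\sum_{|j|\le\lambda}\hat\kappa_je^{ijb}e^{ijP(a,\cdot)}\Big\|^2\le C\sum_{|j|>\lambda}|\hat\kappa_j|^2\le C\lambda^{-2k-1}.$$

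Consider the phase $\Phi((s,a),x)=sP(a,x)$, where $s\in[-1,1]$ is an additional parameter. Then $r(\Phi)=\rho$. By Theorem 3.4, all functions $e^{ijP(a,\cdot)}=e^{i\lambda\Phi((j/\lambda,a),\cdot)}$ with $|j|\le\lambda$ are within $C\lambda^{-k-2}$ of one complex subspace of dimension at most $\lambda^{\rho+\varepsilon}$. Taking real and imaginary parts, we get $d_n(G)\le C\lambda^{-k-1/2}$ for $n\ge2\lambda^{\rho+\varepsilon}$. As $\varepsilon$ is arbitrary, this is the upper bound in (i). Statement (ii) follows by Proposition 4.1.

*Lower bound in (i).* Choose an interior point $(a_0,x_0)$ at which $\nabla_xP\ne0$ and the rank defining $\rho$ is attained. After renumbering the parameters, the vectors $\nabla_xP,\partial_{a_1}\nabla_xP,\dots,\partial_{a_{\rho-1}}\nabla_xP$ are independent there. Apply Lemma 4.2 to $\Phi$ with $\theta=(s,a_1,\dots,a_{\rho-1})$ near $s=1$, $a=a_0$, keeping the other parameters fixed. For large $\lambda$ this gives $K\asymp\lambda^\rho$ functions $e_\theta=e^{ijP(a,\cdot)}$. Here $j\in[\lambda/2,2\lambda]$ is an integer, and $a$ takes at most $C\lambda^{\rho-1}$ values.

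Let $V$ be a real subspace of dimension at most $n$, and $V_{\mathbb C}$ its complexification. By (5.1), $\|\tilde\kappa(P(a,\cdot)+b)\|_G\le C$ for all real $b$. Project these functions onto the orthogonal complement of $V$ and apply Parseval's identity in $b$. For every $a$ this gives

$$\sum_j|\hat\kappa_j|^2\operatorname{dist}(e^{ijP(a,\cdot)},V_{\mathbb C})^2\le C\,\delta(G,V)^2.$$

Summing over the selected values of $a$ and using Lemma 4.2, we obtain

$$\lambda^{-2k-2}(K-n)\le C\lambda^{\rho-1}\delta(G,V)^2.$$

Take $\lambda\asymp n^{1/\rho}$ with $K\ge2n$. Then $\delta(G,V)\ge c\lambda^{-k-1/2}\ge cn^{-\alpha}$.

*Proof of (iii).* Use the same functions $e_\theta$. For each value of $a$, apply (5.1) to the real and imaginary parts of the corresponding trigonometric polynomial, which has degree at most $2\lambda$. By the Cauchy–Schwarz inequality, the real and imaginary parts of $\sum c_\theta e_\theta$ have $G$-variation at most $C\lambda^{k+1}\lambda^{(\rho-1)/2}\|c\|_2$.

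The unit ball of $\mathbb R^K$ contains $2^K$ points at mutual distances at least $1/2$. So by Lemma 4.2, the set $B_G+iB_G$ contains $2^K$ functions at mutual distances at least

$$c\,\lambda^{-k-1/2-\rho/2}\asymp K^{-1/2-\alpha}.\tag{5.2}$$

Clip the networks in question to $[-2^k,2^k]$. This does not increase their distance from elements of $B_G$. We claim that the clipped networks have an $n^{-1-\alpha}$-net of cardinality at most $\exp(Cn\log^2n)$.

If $\sum|w_i|\le n^M$, it suffices to round all parameters to a polynomially fine grid. Indeed, by (2.1) a unit depends on $(a,b)$ in a Hölder continuous way in $\mathcal L_2(X)$.

In the other two cases, fix $J$ inputs with $J$ thresholds, and count the sign patterns of the network outputs relative to the thresholds. The sets $\{x;P(a,x)+b\ge0\}$ form a definable family, which has finite VC dimension [7]. So the $n$ units have at most $(CJ)^{Cn}$ activation patterns on these inputs. For a fixed activation pattern, the outputs are linear in the $w_i$ if $k=0$. If $P$ is a polynomial, they are polynomials of bounded degree in $O(n)$ variables. By Warren's theorem [9], there are at most $(CJ)^{Cn}$ sign patterns in all. Hence the pseudo-dimension is $O(n\log n)$, and Haussler's packing bound [3] proves the claim.

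Finally, choose $K\asymp n\log^2n$ so that $2^K$ exceeds the square of the cardinality of the net. Approximate the real and imaginary parts of the $2^K$ separated functions by networks, and those by elements of the net. Two of the functions receive the same pair of net elements. By (5.2), the deviation is at least $cK^{-1/2-\alpha}-n^{-1-\alpha}$. This proves (iii) for large $n$, and monotonicity gives it for all $n\ge2$. ∎

As in [6], the Heaviside case extends to sigmoidal units.

**Corollary 5.3** *Let $P$ be as in Theorem 5.2, and let $\varphi:\mathbb R\to[0,1]$ be nondecreasing with limits $0$ and $1$. Then (i) and (ii) hold with $\alpha=1/(2\rho(P))$ for the set $G=\{\varphi(sP(a,\cdot)+b);\ a\in A,\ s,b\in\mathbb R\}$.*

**Proof.** By (5.1), $G$ lies in a fixed multiple of $B_{G_0(P)}$. By (2.1) and dominated convergence, $G_0(P)\subset cl\,G$. Now apply Theorem 5.2. ∎

### 5.3 Examples

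In each example $P$ is understood to be scaled so that $|P|<1$.

*Perceptrons and radial units.* Let $P=v(a)\cdot x$, where $v$ maps $A$ analytically onto the unit sphere, or let $P=|x-a|^2$ with $d\ge2$. Then (2.1) holds and $\rho=d$. For perceptrons this recovers the exponents of [16].

*Spectral units.* Let $x$ and $a$ be symmetric $m\times m$ matrices, so that $d=p=m(m+1)/2$. Let $P$ be the largest eigenvalue of $x-a$, on cubes where this eigenvalue is simple. Then $\nabla_xP$ is identified with $vv^T$, where $v$ is the unit eigenvector. Hence (2.1) holds and $\rho=m$. For Heaviside units the linear exponent is exactly $1/(2m)$, whereas counting inputs or parameters gives only about $1/m^2$.

*A polynomial unit of nonconstant rank.* Let $P(a,x)=S(x-a)$, where $S(y,u,Y)=y+u^TYu$, with $y\in\mathbb R$, $u\in\mathbb R^m$ and $Y$ symmetric. The gradient of $S$ is $(1,2Yu,uu^T)$. Hence $\rho=2m+1$, while $d=p=(m+1)(m+2)/2$. The rank falls to $1$ at $x=a$. Theorem 5.2 applies on arbitrary cubes, with unrestricted output weights.

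## 6 Discussion

For analytic units with bounded density, the comparison proposed in [6] reduces, at the level of exponents, to computing the rank of one matrix. The linear exponent stays bounded away from zero along a family of units exactly when $\rho$ stays bounded, however many inputs and parameters the units have. In the setting of Theorem 5.2, networks improve this exponent by exactly $1/2$.

Theorem 3.4 needs no density condition and has uses outside network approximation. Let $\varphi$ be real-analytic on the torus, with Hessian of rank at most $r$. The moduli of the Fourier coefficients of $e^{i\lambda\varphi}$ are the singular values of the kernel $e^{i\lambda\varphi(x-a)}$, and their squares sum to $1$. By Theorem 3.4, those after the first $\lambda^{r+2\varepsilon}$ have bounded sum. So the whole sum is at most $C\lambda^{r/2+\varepsilon}$. This is an estimate of Beurling–Helson type (see [8]), valid in every dimension without a constant-rank assumption.

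Our constants depend on $P$ and come from a compactness argument, so they are not explicit. We do not know whether the factors $\lambda^\varepsilon$ and $n^\varepsilon$ can be removed, whether Theorem 3.4 holds for $C^\infty$ phases, or whether (2.1) can be dropped from Theorem 5.2.
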